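# A REVERSE PROBABILITY INEQUALITY FOR WIDELY ORTHANT DEPENDENT RANDOM VARIABLES AND THE FASTEST RATES OF TRANSLATION-INVARIANT REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an exponential inequality that bounds from below the low-frequency energy of bounded, centered, widely orthant dependent (WOD) random variables. It limits how fast a regression estimator can converge, however favorable the dependence of the errors. Consider a $\beta$-Hölder ball, an equispaced design, and local, translation-invariant weights of bounded absolute sum. Let the errors be centered, non-degenerate and uniformly sub-Gaussian, with dominant coefficients $\exp(an^\gamma)$, where $a>0$ and $0\le\gamma<1$. We show that the best almost sure rate exponent, over all such errors and weights, is $\beta\max\{3/(2\beta+3),(3+\gamma)/4\}$. For Lipschitz functions and negatively orthant dependent errors it is $3/4$, whereas in root mean square it is $3/5$. For the nearest neighbor estimator the corresponding almost sure exponent is $1/2$.

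**2020 Mathematics Subject Classification:** Primary 60E15; Secondary 60F15, 62G08.

**Key words and phrases:** widely orthant dependence, lower bound, spectral gap, non-parametric regression, convergence rate.

## 1. INTRODUCTION

Convergence rates of regression estimators under dependence are usually given as upper bounds. We ask how small the estimation error can actually be. The model is

$$Z_{n,k}=R(k/n)+e_k,\qquad 1\le k\le n, \tag{1.1}$$

and the unknown function $R$ on $[0,1]$ is estimated with deterministic weights by

$$R_n(t)=\sum_{k=1}^n P_{n,k}(t)Z_{n,k}. \tag{1.2}$$

Call a random vector $(T_1,\dots,T_n)$ *$G$-WOD* if, for all real $t_k$,

$$\mathbb P\Big(\bigcap_k\{T_k>t_k\}\Big)\le G\prod_k\mathbb P(T_k>t_k),\qquad \mathbb P\Big(\bigcap_k\{T_k\le t_k\}\Big)\le G\prod_k\mathbb P(T_k\le t_k).$$

Necessarily $G\ge1$. Following [12], a sequence is WOD with dominant coefficients $g(n)$ if its first $n$ terms are $g(n)$-WOD for every $n$. The case $g\equiv1$ is negative orthant dependence (NOD), and constant $g$ gives extended negative dependence.

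For WOD errors, strong consistency was studied in [10] and complete consistency in [13]. Rates approaching $n^{-1/3}$ for the Priestley–Chao estimator appear in [7]. Cherifi, Abdelhak, Benaissa and Mechab [4] state almost sure rates up to $n^{-1/4}$, under a condition that lets $g$ grow exponentially. They apply these to the estimator with $\lceil\sqrt n\rceil$ nearest neighbors, and simulate it with the Gaussian errors $\xi_k-0.7\xi_{k-1}$. Errors of this kind partly cancel under averaging, and stronger cancellation improves the rate. For linear processes with spectral density of order $|\lambda|^s$ at zero, $|s|<1$, and integer smoothness $\beta$, the optimal exponent under regularity conditions is $(1+s)\beta/(2\beta+1+s)$; see [2, 6]. Suppression of low frequencies is also studied as hyperuniformity [1] and as noise shaping [5].

This paper determines how much cancellation wide orthant dependence permits, and hence how far the rates in [4] could be improved by any further assumption on the dependence. Our lower bound holds for *each* non-degenerate WOD sequence satisfying a moment and growth condition, and for all local, translation-invariant weights of bounded absolute sum. No stationarity is assumed. We know of no earlier bound of this kind.

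One might expect the differenced errors $\xi_k-\xi_{k-1}$, with exponent $3\beta/(2\beta+3)$, to be the most favorable NOD errors. We show that this is true in mean square, but false for almost sure convergence when $\beta>1/2$. Among sub-Gaussian NOD errors the best exponent is then $3\beta/4$.

Section 2 states the lemmas. Section 3 gives the inequality and an example showing that it is nearly sharp. Sections 4 and 5 treat regression, and the appendix contains the proofs.

## 2. LEMMAS

Finite vectors are extended by zero to $\mathbb Z$, and $\|\cdot\|$ is the $\ell^2$ norm. Put

$$\hat x(\lambda)=\sum_kx_ke^{-ik\lambda},\qquad I_\delta(x)=\frac1{2\pi}\int_{-\delta}^{\delta}|\hat x(\lambda)|^2\,d\lambda .$$

We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail, and $\nu=\varphi/\bar\Phi$. Positive constants $c,C$ may change between occurrences. A quantity is *negligible* if it is $\mathcal O(n^{-A})$ for every $A$.

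Fix two smooth functions with values in $[0,1]$. The function $\chi$ is even, equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The function $\psi$ equals $1$ on $[2/5,3/5]$ and vanishes outside $[1/3,2/3]$. Let

$$K(x)=\frac1{2\pi}\int\chi(\lambda)e^{i\lambda x}d\lambda,\qquad \psi_n(k)=\psi(k/n),\qquad J_n=\mathbb Z\cap[n/4,3n/4].$$

The first lemma is standard; see [12] for part (i).

**LEMMA 2.1.** *Let $T$ be $G$-WOD.*

(i) *If the functions $f_k$ are all non-decreasing or all non-increasing, then $(f_k(T_k))$ and its subvectors are $G$-WOD. If also $f_k\ge0$, then $\mathbb E\prod f_k(T_k)\le G\prod\mathbb Ef_k(T_k)$.*

(ii) *If $T'$ is $G'$-WOD and independent of $T$, then $T+T'$ is $GG'$-WOD.*

The next lemma bounds the empirical correlation of averages over disjoint windows.

**LEMMA 2.2.** *Let $T$ be $G$-WOD with $\mathbb ET_k=0$ and $|T_k|\le1$. For an integer $H\ge1$ put $U_j=U_j^H=H^{-2}\sum_{a,b=0}^{H-1}T_{j+a+b}$. For every integer $d\ge2H-1$, $0<\rho\le1/2$ and $y>0$,*

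$$\mathbb P\Big(\sum_{j\in\mathbb Z}U_jU_{j+d}>5\rho\|U\|^2+\frac{12H}{\rho}(\log G+y)\Big)\le e^{-y}.$$

Our examples need two estimates of Gaussian orthant probabilities. The first adapts the semigroup proof of the Gaussian Hölder inequality in [3], by restricting to monotone functions and adding a drift.

**LEMMA 2.3.** *Let $Y$ be a centered Gaussian vector in $\mathbb R^m$ with unit variances and covariance matrix $\Sigma$. Suppose that $\tau\ge0$, $b>0$ and*

$$v^{\top}\Sigma v\le(1+\tau)\|v\|^2-b\Big(\sum_kv_k\Big)^2\quad\text{for all }v\in[0,\infty)^m. \tag{2.1}$$

*Then, for $L\ge1$ and $t_k\in[-\infty,L]$,*

$$\mathbb P(Y_k>t_k\text{ for all }k)\le\exp\Big\{\frac{\tau^2(L+2)^2}{2b}\Big\}\prod_k\bar\Phi(t_k).$$

**LEMMA 2.4.** *There is an absolute constant $c_0>0$ with the following property. Let $L\ge1$ and $t\in[-L,L]^m$. Let $D$ be a symmetric matrix with non-negative entries, zero diagonal and row sums at most $c_0/L^2$. For $|u|\le1$ let $Y^u\sim N(0,\mathrm{Id}+uD)$, and put*

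$$F(u)=\frac{\mathbb P(Y^u_k>t_k\text{ for all }k)}{\prod_k\bar\Phi(t_k)},\qquad Q=\sum_{k<l}D_{kl}\nu(t_k)\nu(t_l).$$

*Then $Q/2\le(\log F)'(u)\le2Q$.*

The last lemma is deterministic.

**LEMMA 2.5.** *Let $w_n$ be sequences with bounded $\ell^1$ norms, supported in $[-M_n,M_n]$, where $M_n=o(n/\log n)$. Fix $\epsilon>0$. For all large $n$, if $n^{\epsilon-1}\le\delta\le1/2$ and $|\hat w_n-1|\le1/2$ on $[-4\delta,4\delta]$, then*

$$I_\delta(\psi_nx)^{1/2}\le2\|\mathbb I_{J_n}(w_n*x)\|+n^{-2}\|x\|\qquad\text{for all }x\in\mathbb R^n.$$

## 3. A REVERSE INEQUALITY FOR WIDELY ORTHANT DEPENDENT RANDOM VARIABLES

The main inequality says that the band $[-\delta,\delta]$ carries at least a fraction of order $\delta^3$ of the energy of a WOD vector, provided that $\delta$ is not too small.

**THEOREM 3.1.** *There is an absolute constant $C$ such that the following holds for $0<\delta\le\pi$.*

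(i) *If $T=(T_1,\dots,T_n)$ is $G$-WOD, $\mathbb ET_k=0$ and $|T_k|\le\Delta$, then for every $x>0$,*

$$\mathbb P\Big(\sum_{k=1}^nT_k^2>\frac{C}{\delta^3}I_\delta(T)+\frac{C\Delta^2}{\delta^4}(1+\log G+x)\Big)\le e^{-x}. \tag{3.1}$$

(ii) *If the $T_k$ are square integrable and $\mathbb ET_kT_l\le0$ for $k\ne l$, then $\mathbb E\|T\|^2\le C\delta^{-3}\,\mathbb EI_\delta(T)$.*

Part (ii) reflects the familiar fact that a stationary sequence with non-positive correlations has spectral density at least $c\lambda^2$ near zero. The next theorem shows that individual sample paths can escape this restriction.

**THEOREM 3.2.** *Let $m$ be a positive integer, $1/m\le\delta\le1/4$, $L\ge1$ and $\eta=500\,m\delta^4L^2$. One can construct on a common probability space*

- *a stationary Gaussian sequence $(Y_k)_{k\in\mathbb Z}$ with $N(0,1)$ marginals, whose spectral density vanishes on $[-\delta,\delta]$, and*
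- *an $e^\eta$-WOD vector $(X_1,\dots,X_m)$ with $N(0,1)$ marginals,*

*such that*

$$\mathbb P(X_k\ne Y_k\text{ for some }1\le k\le m)\le me^{-L^2/2}. \tag{3.2}$$

*If $\delta L^2$ is below a suitable absolute constant, then $X$ can be chosen NOD, with $4\eta+16\delta$ added to the right side of* (3.2).

**REMARK 3.1.** Both powers of $\delta$ in (3.1) are needed. For $T=(\xi_1,-\xi_1,\xi_2,-\xi_2,\dots)$ with independent random signs and even $n$, we have $\|T\|^2=n$ and $\mathbb EI_\delta(T)\le n\delta^3$.

For the second term, take $m=n$, $L=\log n$ and $\delta\ge n^{-1/4}$ in Theorem 3.2. Let $T$ be $\psi_n$ times the vector $X$ clipped at $\pm L$. Then $\mathbb EI_{\delta/2}(T)$ is negligible, by (3.2) and (7.1) below. By the Paley–Zygmund inequality, $\|T\|^2\ge cn$ with probability at least $c$. For fixed $x$ the second term in (3.1) is $\mathcal O(n\log^4n)$, so it is sharp up to a power of $\log n$.

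## 4. THE FASTEST CONVERGENCE RATES OF THE REGRESSION ESTIMATOR

Let $\beta>0$ and let $\ell$ be the largest integer smaller than $\beta$. The ball $\mathcal H^\beta$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $1$ and whose $\ell$th derivative is $(\beta-\ell)$-Hölder with constant $1$. We use the losses

$$\mathcal E_n=\sup_{R\in\mathcal H^\beta}\Big(\frac1n\sum_{j\in J_n}|R_n(j/n)-R(j/n)|^2\Big)^{1/2},\qquad \mathcal E_n^\infty=\sup_{R\in\mathcal H^\beta}\ \sup_{1/4\le t\le3/4}|R_n(t)-R(t)|.$$

Lower bounds are proved for the smaller loss $\mathcal E_n$, and upper bounds for the larger loss $\mathcal E_n^\infty$. The weights are called *admissible* if

$(\mathrm W_1)$ $P_{n,k}(j/n)=w_{n,j-k}$ for all $j\in J_n$ and $1\le k\le n$,

$(\mathrm W_2)$ $\sum_i|w_{n,i}|\le C$,

$(\mathrm W_3)$ $w_{n,i}=0$ for $|i|>M_n$, where $M_n=o(n/\log n)$.

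Weights may be negative. The usual compactly supported kernel, local polynomial and nearest neighbor weights are admissible when their bandwidth is $o(1/\log n)$. Our assumption on the errors is

$(\mathrm E)$ $\{e_k\}$ is WOD, $\mathbb Ee_k=0$, $\inf_k\mathbb Ee_k^2>0$, and $\sup_k\mathbb E|e_k|^p<\infty$ for some $p>2$.

The errors are *sub-Gaussian* if $\sup_k\mathbb E\exp(ce_k^2)<\infty$ for some $c>0$.

**THEOREM 4.1.** *Assume $(\mathrm E)$. Let $\Delta_n=1$ if the errors are uniformly bounded, $\Delta_n=\sqrt{\log n}$ if they are sub-Gaussian, and $\Delta_n=n^{1/p}\log n$ in general. Suppose that*

$$\kappa_n:=\Delta_n^2\,\frac{\log g(n)+\log n}{n}\to0 .$$

*For any admissible weights there is $c>0$ such that, almost surely, for all large $n$,*

$$\mathcal E_n\ge c\min\big\{n^{-3\beta/(2\beta+3)},\ (n\kappa_n^{1/4})^{-\beta}\big\}. \tag{4.1}$$

For sub-Gaussian errors and $g(n)=\exp(an^\gamma)$, both terms are attained up to logarithms.

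**THEOREM 4.2.** (i) *Let $0\le\gamma\le1$ and $a>0$. There are admissible weights and a WOD sequence of $N(0,1)$ errors with $g(n)=\exp(an^\gamma)$ such that, for every $\beta>0$,*

$$\mathcal E_n^\infty=\mathcal O\big(n^{-(3+\gamma)\beta/4}\log^\beta n\big)\quad\text{almost surely and in }L^2.$$

(ii) *There are admissible weights and an NOD sequence of $N(0,1)$ errors such that $\mathcal E_n^\infty=\mathcal O(n^{-3\beta/4}\log^\beta n)$ almost surely, for every $\beta>0$.*

(iii) *Let $e_k=(\xi_k-\xi_{k-1})/\sqrt2$ with independent $N(0,1)$ variables $\xi_k$. These errors are NOD. For each $\beta$ there are admissible weights with $\mathcal E_n^\infty=\mathcal O(n^{-3\beta/(2\beta+3)}\sqrt{\log n})$ almost surely and $\mathbb E\mathcal E_n^2=\mathcal O(n^{-6\beta/(2\beta+3)})$.*

Combining the two theorems gives the exact exponent.

**COROLLARY 4.1.** *Let $0\le\gamma<1$ and $a>0$. Consider all admissible weights and all sub-Gaussian errors satisfying $(\mathrm E)$ with $g(n)=\exp(an^\gamma)$. The supremum of the numbers $r$ for which some such choice gives $\mathcal E_n=\mathcal O(n^{-r})$ almost surely is*

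$$\beta\max\Big\{\frac3{2\beta+3},\ \frac{3+\gamma}4\Big\}.$$

*The same holds for $\mathcal E_n^\infty$. The value at $\gamma=0$ also applies to $g\equiv1$ and to every $g$ of at most polynomial growth.*

In mean square, NOD errors behave differently.

**THEOREM 4.3.** *Let the errors be centered and pairwise non-positively correlated, with variances bounded away from $0$ and $\infty$. For any admissible weights, $(\mathbb E\mathcal E_n^2)^{1/2}\ge cn^{-3\beta/(2\beta+3)}$ for all large $n$.*

**REMARK 4.1.** NOD variables are non-positively correlated. So for $\beta>1/2$, Theorem 4.3 and Theorem 4.2(i) with $\gamma=0$ show that replacing $g\equiv1$ by $g\equiv1+\epsilon$ improves the best mean square rate by a power of $n$, however small $\epsilon>0$ is.

**REMARK 4.2.** Condition $(\mathrm W_1)$ cannot be dropped. If $e_{2k}=-e_{2k-1}$, averaging the pair that contains $j$ removes the noise and gives $\mathcal E_n=\mathcal O(n^{-\beta})$ for $\beta\le1$.

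**REMARK 4.3.** Condition (4.1) of [4] allows $\gamma=1$, where Theorem 4.2 gives the noiseless rate $n^{-\beta}$ up to logarithms. It also allows all $e_k$ to equal a single random sign, for which $g(n)=2^{n-1}$. The nearest neighbor estimator then converges to $R(t)+e_1$, so [4, Theorem 5.1] needs a stronger restriction on $g$. No result of [4] is used in our proofs.

## 5. APPLICATION TO NEAREST NEIGHBOR WEIGHTS

As in [4], give weight $1/\theta_n$ to every design point whose distance from $t$ is at most the $\theta_n$th smallest such distance, and weight zero to the others. The sharp edges of this window impose a stronger limit than (4.1).

**THEOREM 5.1.** *Assume $(\mathrm E)$, $\log g(n)=o(n)$ and $1\le\theta_n=o(n)$. For nearest neighbor weights there is $c>0$ such that, almost surely, for all large $n$,*

$$\mathcal E_n\ge c\big(\theta_n^{-1}+(\theta_n/n)^\beta\big).$$

*If $\beta\le1$ and $e_k=\xi_k-\xi_{k-1}$ with independent random signs $\xi_k$, then the errors are NOD and $\mathcal E_n^\infty=\mathcal O(\theta_n^{-1}+(\theta_n/n)^\beta)$.*

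For Lipschitz functions, the fastest nearest neighbor rate is therefore exactly $n^{-1/2}$. It requires $\theta_n\asymp\sqrt n$, the order chosen in [4]. Table 1 collects the Lipschitz exponents.

TABLE 1. Best exponents for $\beta=1$, over sub-Gaussian errors satisfying $(\mathrm E)$

| $g(n)$ | Nearest neighbor, almost sure | Admissible weights, almost sure | Admissible weights, root mean square |
|---|---|---|---|
| $1$ | $1/2$ | $3/4$ | $3/5$ |
| constant $>1$ | $1/2$ | $3/4$ | $3/4$ |
| $\exp(an^\gamma)$, $0<\gamma<1$ | $1/2$ | $(3+\gamma)/4$ | $(3+\gamma)/4$ |

## 6. CONCLUSION

The orthant inequalities that make WOD sums concentrate also limit their cancellation. For non-degenerate sub-Gaussian errors with $g(n)=\exp(an^\gamma)$, $0\le\gamma<1$, a sample path can be essentially free of frequencies below $n^{-(1-\gamma)/4}$, and this is the widest possible band up to logarithms. This determines the best rate exponent for admissible weights.

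We have not determined the logarithmic factors. We also do not claim that (4.1) is sharp for errors with only finitely many moments.

## 7. APPENDIX

### 7.1. Proof of Lemma 2.1

By taking limits, the orthant inequalities extend to open or closed half-lines pointing the same way, and to the whole line. This gives the first claim of (i). Writing $f_k=\int_0^\infty\mathbb I(f_k>s)\,ds$ gives the second.

For (ii), condition on $T'$ and apply the orthant inequality for $T$. Then apply (i) to $T'$ with the functions $y\mapsto\mathbb P(T_k+y>t_k)$. Lower orthants are treated in the same way. ∎

### 7.2. Proof of Lemma 2.2

The variables $U_j$ and $U_{j+d}$ are convex combinations of the $T_k$ over two disjoint intervals of $2H-1$ integers each. Let $S_j$ be the union of these intervals. If $S_j$ meets $S_{j'}$, then $j'-j$ is within $2H-2$ of $0$, $d$ or $-d$. Greedy coloring therefore splits $\mathbb Z$ into $q=12H$ classes, within each of which the $S_j$ are disjoint.

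For each class $\mathcal C$ and each sign, form the product

$$\prod_{j\in\mathcal C}\big[1-\rho+\rho(1\pm U_j)(1\pm U_{j+d})\big].$$

Only finitely many factors differ from $1$. The product is a convex combination of expressions $\prod_{k\in A}(1\pm T_k)$ with distinct indices. By Lemma 2.1 its mean is at most $G$. The geometric mean of these $2q$ products is at most their arithmetic mean, so it too has mean at most $G$.

With $u=U_j$ and $v=U_{j+d}$, the $j$th factor is $1+z_\pm$, where $z_\pm=\rho(uv\pm(u+v))\ge-1/2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $|u|,|v|\le1$,

$$\tfrac12\sum_\pm\log(1+z_\pm)\ge\rho uv-\rho^2\big(u^2v^2+(u+v)^2\big)\ge\rho uv-\tfrac52\rho^2(u^2+v^2).$$

Summing over $j$, we obtain

$$\mathbb E\exp\Big\{\frac\rho q\Big(\sum_jU_jU_{j+d}-5\rho\|U\|^2\Big)\Big\}\le G.$$

Markov's inequality completes the proof. ∎

### 7.3. Proof of Lemma 2.3

Put $\alpha=1/(1+\tau)$ and $s=\tau(L+2)$. Let $F_k$ be smooth non-decreasing functions, bounded away from $0$ and $\infty$, with bounded derivatives. With $\xi\sim N(0,1)$, define

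$$f_k(u,x)=\mathbb EF_k\big(x+\sqrt{1-u}\,\xi-s(1-u)\big),\qquad0\le u\le1.$$

Then $\partial_uf_k+\frac12\partial_x^2f_k=s\,\partial_xf_k$. Let $B$ be Brownian motion with covariance $u\Sigma$, and put $v_k=\partial_x\log f_k(u,B_k(u))\ge0$. By Itô's formula, the drift of $M(u)=\prod_kf_k(u,B_k(u))^\alpha$ equals $M(u)$ times

$$\alpha s\sum_kv_k-\frac\alpha2\|v\|^2+\frac{\alpha^2}2v^\top\Sigma v\ \le\ \alpha s\sum_kv_k-\frac{\alpha^2b}2\Big(\sum_kv_k\Big)^2\ \le\ \frac{s^2}{2b}.$$

Hence $\mathbb EM(1)\le e^{s^2/(2b)}M(0)$. Letting $F_k$ tend boundedly to the indicator of $(t_k,\infty)$ gives

$$\mathbb P(Y_k>t_k\text{ for all }k)\le e^{s^2/(2b)}\prod_k\bar\Phi(t_k+s)^\alpha .$$

It remains to show that $\bar\Phi(t+s)^\alpha\le\bar\Phi(t)$ for $t\le L$. The function $\Lambda=-\log\bar\Phi$ is convex with derivative $\nu$. For $t\le0$,

$$\Lambda(t)\le\frac{1-\bar\Phi(t)}{\bar\Phi(t)}\le2\nu(t).$$

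For $0<t\le L$, we have $\Lambda(t)\le\Lambda(0)+t\nu(t)\le(L+2)\nu(t)$. In both cases $\Lambda(t+s)\ge\Lambda(t)+s\nu(t)\ge(1+\tau)\Lambda(t)$. ∎

### 7.4. Proof of Lemma 2.4

Plackett's identity [9] states that the derivative of a Gaussian density in an off-diagonal covariance is the corresponding mixed second derivative in space. It gives

$$(\log F)'(u)=\sum_{k<l}D_{kl}\,p_{kl},$$

where $p_{kl}$ is the density of $(Y_k^u,Y_l^u)$, conditional on the orthant, evaluated at the corner $z_0=(t_k,t_l)$. We show that $p_{kl}$ is within a factor $2$ of $\nu(t_k)\nu(t_l)$.

Let $b=c_0/L^2\le1/8$ and write $(\mathrm{Id}+uD)^{-1}=\mathrm{Id}+B$. The absolute row sums of $B$ are at most $2b$. For $z=(y_k,y_l)$ put

$$M(z)=\int e^{-y^\top By/2}\prod_{i\ne k,l}\varphi(y_i)\,\mathbb I(y_i>t_i)\,dy_i .$$

Then

$$p_{kl}=\nu(t_k)\nu(t_l)\,\frac{M(z_0)}{\mathbb EM(Z)},$$

where $Z$ has independent standard normal coordinates conditioned to exceed $t_k$ and $t_l$.

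Let $\mathbb E_z$ denote expectation under the normalized integrand of $M(z)$, and put $a=\max_i\mathbb E_z|y_i|<\infty$. Given all other coordinates, $y_i$ with $i\ne k,l$ is an $N(\mu_i,\sigma_i^2)$ variable conditioned to exceed $t_i$, where

$$\sigma_i^2\le\tfrac43,\qquad|\mu_i|\le\tfrac43\sum_{j\ne i}|B_{ij}||y_j|.$$

Such a variable lies stochastically between $\mu_i+\sigma_i\xi$ and $\max(\mu_i,t_i)+\sigma_i|\xi|$, with $\xi\sim N(0,1)$. Its absolute mean is thus at most $|\mu_i|+L+2$. Therefore $a\le\|z\|+L+2+a/3$.

The partial derivatives of $\log M$ are $-\mathbb E_z(By)_k$ and $-\mathbb E_z(By)_l$, so they are bounded by $Cb(L+\|z\|)$. Consequently,

$$|\log M(z)-\log M(z_0)|\le Cb(L+\|z\|)^2.$$

Each coordinate of $Z$ satisfies $\mathbb P(|Z_i|>L+x)\le\bar\Phi(L+x)/\bar\Phi(L)\le e^{-x^2/2}$ for $x\ge0$. So $\mathbb EM(Z)/M(z_0)\in[1/2,2]$ when $c_0$ is small enough. ∎

### 7.5. Proof of Lemma 2.5

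Let $f_k=4\delta K(4\delta k)$, so that $\hat f(\lambda)=\chi(\lambda/(4\delta))$ on $[-\pi,\pi]$. Repeated summation by parts gives, for every $r$,

$$|\hat\psi_n(\lambda)|\le C_r\,n\,(n|\lambda|)^{-r},\qquad0<|\lambda|\le\pi. \tag{7.1}$$

The transform of $x-f*x$ vanishes on $[-2\delta,2\delta]$ and is bounded by $\sqrt n\|x\|$. Since $n\delta\ge n^\epsilon$, (7.1) shows that $I_\delta(\psi_n(x-f*x))^{1/2}$ is at most a negligible multiple of $\|x\|$. It therefore suffices to bound $\|\psi_n(f*x)\|$.

Put $u=\mathbb I_{\{0\}}-w_n$, $m=\lceil3\log_2n\rceil$, $v=\sum_{i=0}^{m-1}u^{*i}$ and $y=w_n*x$. Since $v*w_n=\mathbb I_{\{0\}}-u^{*m}$,

$$f*x=f*u^{*m}*x+f*v*(\mathbb I_{J_n}y)+f*v*(\mathbb I_{J_n^c}y).$$

On the support of $\hat f$ we have $|\hat u|\le1/2$ and $|\hat v|\le2$. The first two terms thus have norms at most $n^{-3}\|x\|$ and $2\|\mathbb I_{J_n}y\|$.

The sequence $v*(\mathbb I_{J_n^c}y)$ has $\ell^1$ norm at most $n^C\|x\|$. Since $mM_n=o(n)$, its support is at distance at least $n/20$ from that of $\psi_n$ for large $n$. As $K$ is a Schwartz function, $\sup_{|k|\ge n/20}|f_k|$ is negligible. Hence the third term, multiplied by $\psi_n$, has norm at most a negligible multiple of $\|x\|$. ∎

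### 7.6. Proof of Theorem 3.1

We may assume $\Delta=1$ in (i). With $U^H$ as in Lemma 2.2, put $V(H)=H^3\|U^H\|^2$. Then $V(1)=\|T\|^2$, and Parseval's identity gives

$$HV(H)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin^4(H\lambda/2)}{\sin^4(\lambda/2)}|\hat T(\lambda)|^2d\lambda . \tag{7.2}$$

We first show that $V$ is almost non-decreasing along powers of two.

*Step 1: one doubling.* Fix $H$ and write $B_l=\sum_jU^H_jU^H_{j+lH}$. Since $U_j^{2H}=\frac14(U_j^H+2U^H_{j+H}+U^H_{j+2H})$,

$$V(2H)=H^3(3B_0+4B_1+B_2).$$

Suppose that $m\ge4$, $\zeta\ge0$, and $B_l\le\zeta$ for $2\le l<m$. Using $|B_1|\le B_0$, we get

$$0\le\frac1m\sum_j\Big(\sum_{l=0}^{m-1}U^H_{j+lH}\Big)^2=B_0+2\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)B_l\le B_0+2B_1+\frac{B_2}2+\frac{2B_0}m+m\zeta .$$

It follows that

$$V(2H)\ge(1-4/m)V(H)-2mH^3\zeta. \tag{7.3}$$

Apply Lemma 2.2 with $\rho=m^{-2}$ and $d=lH$ for $2\le l<m$. Outside an event of probability at most $me^{-y}$, we may take $\zeta=5B_0/m^2+12m^2H(\log G+y)$. Then

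$$V(2H)\ge(1-14/m)V(H)-24m^3H^4(\log G+y). \tag{7.4}$$

*Step 2: all scales.* Let $N$ be the power of two with $32\pi/\delta\le N<64\pi/\delta$. For $1\le i\le\log_2N$, use (7.4) at $H=2^{-i}N$ with

$$m_i=56i^2,\qquad y_i=x+\log(2^im_i).$$

The exceptional probabilities sum to at most $e^{-x}$. Moreover, $\sum_i14/m_i<1/2$, and the subtracted terms sum to at most $\Theta=CN^4(1+\log G+x)$. Iterating (7.4), we find that with probability at least $1-e^{-x}$,

$$V(H)\le2(V(N)+\Theta)\quad\text{for }H=1,2,4,\dots,N. \tag{7.5}$$

*Step 3: removing high frequencies.* If $\delta<|\lambda|\le\pi$, some $H\in\{1,2,4,\dots\}$ satisfies $\pi/2<H|\lambda|\le\pi$. For this $H$ we have $H\le\pi/\delta$ and $\sin^4(N\lambda/2)\le1\le4\sin^4(H\lambda/2)$. By (7.2) and (7.5),

$$NV(N)\le N^4I_\delta(T)+4\sum_{H=2^i\le\pi/\delta}HV(H)\le N^4I_\delta(T)+\frac{16\pi}\delta(V(N)+\Theta).$$

Since $16\pi/\delta\le N/2$, this gives $V(N)\le2N^3I_\delta(T)+\Theta$. Now (7.5) with $H=1$ yields $\|T\|^2\le4N^3I_\delta(T)+4\Theta$, which proves (i).

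In (ii) we have $\mathbb EB_l\le0$ for $l\ge2$. The derivation of (7.3), taken in expectation with $\zeta=0$ and $m\to\infty$, gives $\mathbb EV(2H)\ge\mathbb EV(H)$. Step 3 then applies to expectations with $\Theta=0$. ∎

### 7.7. Proof of Theorem 3.2

*Step 1: the Gaussian sequence.* On $[-\pi,\pi]$ put

$$A(\lambda)=a(1+\delta^2-\cos\lambda),\qquad\Gamma(\lambda)=A(\lambda)\chi(\lambda/(2\delta)),\qquad\tau=\frac1{2\pi}\int\Gamma\le2a\delta^3 .$$

Choose $a$ so that $a(1+\delta^2)-\tau=1$; then $1/2\le a\le1$. Let $Y$ be centered Gaussian with spectral density $(A-\Gamma)/(2\pi)$. It has unit variance and the required gap.

For $v\in[0,\infty)^m$,

$$\frac1{2\pi}\int A|\hat v|^2=(1+\tau)\|v\|^2-a\sum_kv_kv_{k+1}\le(1+\tau)\|v\|^2 .$$

For $|\lambda|\le1/m$ we have $\Gamma(\lambda)\ge\delta^2/2$ and $\operatorname{Re}\hat v(\lambda)\ge\frac12\sum v_k$. So (2.1) holds with $b=\delta^2/(8\pi m)$. As $\tau\le2\delta^3$,

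$$\frac{\tau^2(L+2)^2}{2b}\le144\pi m\delta^4L^2\le\eta.$$

Lemma 2.3 now shows that $W=(Y_1,\dots,Y_m)$ satisfies

$$\mathbb P(W_k>t_k\text{ for all }k\in S)\le G\prod_{k\in S}\bar\Phi(t_k)\quad\text{for all }S\subset\{1,\dots,m\},\ |t_k|\le L, \tag{7.6}$$

with $G=e^\eta$.

*Step 2: reducing $G$ to $1$.* This step is needed only for the NOD assertion. Put $\varpi=4\eta+16\delta$. If $\varpi>1$, independent coordinates will do, so assume $\varpi\le1$.

The function $\Gamma$ has support of length at most $4\delta$, and $|\Gamma''|\le C$. Its Fourier coefficients therefore satisfy $|\Gamma_k|\le C\min(\delta^3,\delta/k^2)$, whence $\sum|\Gamma_k|\le C\delta^2$. Let $D_{kl}=|\Gamma_{k-l}|/\delta$ for $k\ne l$, and $D_{kk}=0$. The row sums of $D$ are at most $C\delta$. When $\delta L^2$ is small, Lemma 2.4 applies to $D$ and to each principal submatrix.

Let $Y'\sim N(0,\mathrm{Id}-D)$. Using an independent coin, set $W=Y'$ with probability $\varpi$, and $W=(Y_1,\dots,Y_m)$ otherwise.

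Fix $S$ and $t$, and let $F$ and $Q$ be given by Lemma 2.4 on the index set $S$. Slepian's inequality [11] says that Gaussian orthant probabilities increase with the off-diagonal covariances. Since $\operatorname{Cov}(Y_k,Y_l)\le\delta D_{kl}$ for $k\neq l$, the ratio of the orthant probability of $Y$ to $\prod_S\bar\Phi(t_k)$ is at most $F(\delta)\le e^{2\delta Q}$. By Step 1 it is also at most $e^\eta$. The ratio for $Y'$ is $F(-1)\le e^{-Q/2}$. The ratio for $W$ is thus at most

$$(1-\varpi)e^{\min(\eta,2\delta Q)}+\varpi e^{-Q/2}\le1+2\min(\eta,2\delta Q)-\frac\varpi2\min(1,Q/2)\le1 .$$

So this $W$ has $N(0,1)$ marginals and satisfies (7.6) with $G=1$.

*Step 3: resampling the tails.* In either case, let $\zeta_k$ be independent standard normal variables conditioned to exceed $L$, independent of everything else. Put $X_k=W_k$ if $|W_k|\le L$, and $X_k=\operatorname{sign}(W_k)\zeta_k$ otherwise. Then $X_k\sim N(0,1)$.

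Given $\zeta$, each event $\{X_k>t_k\}$ is, up to a null set, empty, certain, or of the form $\{W_k>t'_k\}$ with $|t'_k|\le L$. Hence (7.6) gives

$$\mathbb P(X_k>t_k\text{ for all }k\mid\zeta)\le G\prod_k\mathbb P(X_k>t_k\mid\zeta_k).$$

Taking expectations proves the upper orthant inequality. The lower one follows because $X$ and $-X$ have the same law. Finally, $\mathbb P(|W_k|>L)\le e^{-L^2/2}$, which gives (3.2) and its NOD version. ∎

### 7.8. Proof of Theorem 4.1

*Step 1: bias or noise.* Write $\mathbf e=(e_1,\dots,e_n)$. Since $\mathcal H^\beta=-\mathcal H^\beta$, the loss $\mathcal E_n$ is at least its value for zero errors. If $n\delta\ge1$ and $|\lambda|\le4\delta$, the real and imaginary parts of $c(n\delta)^{-\beta}e^{i\lambda nt}$ lie in $\mathcal H^\beta$. Testing on these two functions, and separately on $R=0$, gives for large $n$

$$\mathcal E_n\ge c(n\delta)^{-\beta}\sup_{|\lambda|\le4\delta}|\hat w_n(\lambda)-1|,\qquad n\mathcal E_n^2\ge\|\mathbb I_{J_n}(w_n*\mathbf e)\|^2. \tag{7.7}$$

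Let $n^{\epsilon-1}\le\delta\le1/2$. By (7.7) and Lemma 2.5, one of the following holds for all outcomes, the choice depending only on the weights and $\delta$:

$$\mathcal E_n\ge c(n\delta)^{-\beta}\qquad\text{or}\qquad I_\delta(\psi_n\mathbf e)\le8n\mathcal E_n^2+2n^{-4}\|\mathbf e\|^2. \tag{7.8}$$

*Step 2: total energy.* Let $\sigma^2=\inf\mathbb Ee_k^2$ and $A_n=\mathbb Z\cap[2n/5,3n/5]$. By $(\mathrm E)$, every sufficiently large constant $\Delta$ satisfies $\mathbb E\min(e_k^2,\Delta^2)\ge\sigma^2/2$ for all $k$.

The function $\min(x^2,\Delta^2)$ is a sum of two bounded monotone functions. By Lemma 2.1, Hoeffding's exponential bound applies to each, with the extra factor $g(n)=e^{o(n)}$. By the Borel–Cantelli lemma, almost surely for large $n$,

$$\|\psi_n\mathbf e\|^2\ge\sum_{k\in A_n}\min(e_k^2,\Delta^2)\ge\sigma^2n/16. \tag{7.9}$$

*Step 3: truncation.* For a large constant $A$, we have $\sum_k\mathbb P(|e_k|>A\Delta_k)<\infty$ in all three cases. So almost surely $\max_{k\le n}|e_k|\le A\Delta_n$ for large $n$.

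Let $e_k'$ be $e_k$ clipped at $\pm A\Delta_n$. Then $\sum_{k\le n}(\mathbb Ee_k')^2\le C$. This is immediate in the first two cases when $A$ is large. In the third it follows from $|\mathbb Ee_k'|\le C\Delta_n^{1-p}$ and $p>2$.

The vector $T_k=\psi_n(k)(e_k'-\mathbb Ee'_k)$ is centered, $g(n)$-WOD and bounded by $2A\Delta_n$. Almost surely, for large $n$, we have $\|T-\psi_n\mathbf e\|\le C$ and $\|\mathbf e\|^2\le n^2$.

*Step 4: conclusion.* Put

$$\delta_n=\max\{n^{-2\beta/(2\beta+3)},\kappa_n^{1/4}\},\qquad\delta=B\delta_n,$$

with a constant $B\ge1$ to be chosen. The minimum in (4.1) equals $(n\delta_n)^{-\beta}$, so the first alternative of (7.8) gives the claim.

In the second alternative, apply Theorem 3.1 to $T$ with $x=2\log n$. Together with (7.9) and Step 3, it gives, almost surely for large $n$,

$$cn\le C\delta^{-3}(n\mathcal E_n^2+1)+C\delta^{-4}n\kappa_n\le C\delta^{-3}n\mathcal E_n^2+CB^{-4}n .$$

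Here we used $\delta\le1\le n\kappa_n$, and the constants do not depend on $B$. For large $B$ we conclude that $\mathcal E_n^2\ge c\delta_n^3\ge c(n\delta_n)^{-2\beta}$. ∎

### 7.9. Proof of Theorem 4.2

*Step 1: the weights.* We use a flat-top kernel, as in [8]. For $n^{\epsilon-1}\le h\le1$ and $s=nt$, put

$$a_k(s)=hK(h(k-s)),\qquad P_{n,k}(t)=a_k(s)\,\mathbb I(|k-s|\le n/\log^2n).$$

These weights are admissible. Since $K$ is a Schwartz function,

$$\sum_k|a_k(s)||k-s|^r\le C_rh^{-r}\qquad(r\ge0), \tag{7.10}$$

and the part of this sum with $|k-s|>n/\log^2n$ is negligible, uniformly in $s$. Poisson summation gives

$$\sum_{k\in\mathbb Z}a_k(s)e^{-i\lambda(k-s)}=\chi(\lambda/h),\qquad|\lambda|\le\pi. \tag{7.11}$$

Differentiating at $\lambda=0$ shows that the $a_k(s)$ reproduce all polynomials. By Taylor's formula and (7.10), the bias is at most $C(nh)^{-\beta}$, uniformly in $R\in\mathcal H^\beta$ and $t\in[1/4,3/4]$.

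*Step 2: the errors in* (i) *and* (ii). For $j\ge j_0$, take independent pairs $(X^{(j)},Y^{(j)})$ from Theorem 3.2 with

$$m_j=2^{j+1},\qquad L_j=j,\qquad\delta_j=j^{-1}2^{j(\gamma-1)/4},\qquad\eta_j=1000\,j^{-2}2^{j\gamma}.$$

In (ii), take $\gamma=0$ and the NOD version, which is available for large $j_0$ because $\delta_jL_j^2\to0$. For $0\le j<j_0$, let $X^{(j)}$ consist of further independent $N(0,1)$ variables.

Choose a smooth $\omega\ge0$ supported in $[1/2,2]$ with $\sum_{j\ge0}\omega(x/2^j)^2=1$ for $x\ge1$. Define

$$e_k=\sum_{j\ge0}\omega(k/2^j)X_k^{(j)} .$$

Each $e_k$ is $N(0,1)$. Only indices with $2^j<2n$ contribute to $e_1,\dots,e_n$. By Lemma 2.1, in (i) the logarithm of the coefficient of this vector is at most

$$\sum_{j\ge j_0,\ 2^j<2n}\eta_j\le\frac{2000\,n^\gamma}{j_0-1}\le an^\gamma$$

for large $j_0$. In (ii), the same lemma shows that the sequence is NOD.

*Step 3: the noise is negligible.* For large $n$ and $t\in[1/4,3/4]$, the estimator involves only the indices $j$ with $n/16<2^j<2n$. There are at most five of them. Let $h$ be the smallest of the corresponding $\delta_j$. Then $h\asymp n^{(\gamma-1)/4}/\log n$, so the bias has the asserted order.

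Fix one such $j$ and write $Y=Y^{(j)}$. The variable $Y^*=\sup_k|Y_k|/(n+|k|)$ satisfies $\mathbb E(Y^*)^2\le C$. By differentiating (7.11), the transform of the sequence $a_k(s)(k-s)^r$ vanishes for $h<|\lambda|\le\pi$. The spectral density of $Y$ vanishes on $[-h,h]$. Therefore

$$\sum_{k\in\mathbb Z}a_k(s)(k-s)^rY_k=0\quad\text{almost surely},\qquad r=0,1,2,\dots \tag{7.12}$$

By continuity, this holds for all $s$ simultaneously.

Expand $\omega(k/2^j)$ around $k=s$, with remainder at most $C_r(|k-s|/n)^r$. The polynomial part contributes nothing, by (7.12). By (7.10),

$$\sup_{n/4\le s\le3n/4}\Big|\sum_ka_k(s)\omega(k/2^j)Y_k\Big|\le C_r\,n\,(nh)^{-r}\,Y^*$$

for every $r\ge1$. Truncating the weights adds a negligible multiple of $Y^*$. Thus the Gaussian part of the noise is negligible in $L^2$, and hence almost surely by the Borel–Cantelli lemma.

Replacing $Y^{(j)}$ by $X^{(j)}$ changes the noise by at most $C\max_{1\le k\le m_j}|X_k^{(j)}-Y_k^{(j)}|$. In both (i) and (ii), the probabilities that this maximum is non-zero are summable in $j$. So it vanishes for all large $j$, almost surely. In (i), the Cauchy–Schwarz inequality and (3.2) also bound its second moment by $Cm_je^{-j^2/4}$, which is negligible. This proves (i) and (ii).

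*Step 4: proof of* (iii). The error vector is a sum of independent vectors, each with at most two non-zero coordinates, which are opposite. It is therefore NOD by Lemma 2.1.

Extend $\xi_k$ to $k\in\mathbb Z$ and take $h=n^{-2\beta/(2\beta+3)}$, so that the bias is $\mathcal O(h^{3/2})$. Up to a negligible term, the noise equals

$$2^{-1/2}\sum_k\big(a_k(s)-a_{k+1}(s)\big)\xi_k .$$

This is Gaussian with variance at most $Ch^3$, which gives the bound on $\mathbb E\mathcal E_n^2$. Its derivative in $s$ is almost surely $\mathcal O(n)$, uniformly on $[n/4,3n/4]$. A Gaussian union bound on a grid of mesh $n^{-4}$ gives the uniform almost sure bound $\mathcal O(h^{3/2}\sqrt{\log n})$. ∎

### 7.10. Proof of Theorem 4.3

Take $\delta=n^{-2\beta/(2\beta+3)}$ in (7.8), whose derivation used no assumption on the errors. The first alternative gives the claim. In the second, Theorem 3.1(ii) applied to $\psi_n\mathbf e$ yields

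$$cn\le C\delta^{-3}\big(n\,\mathbb E\mathcal E_n^2+n^{-3}\big).$$

Since $n\delta\ge1$, we obtain $\mathbb E\mathcal E_n^2\ge c\delta^3$ for large $n$. ∎

### 7.11. Proof of Theorem 5.1

At the points $j/n$ with $j\in J_n$, the weights equal $1/\theta_n$ on a centered window of $q=2\lfloor\theta_n/2\rfloor+1$ indices. For large $n$ these windows lie in $[1,n]$, so (7.7) holds. If $\theta_n\ge2$, then $\hat w_n(2\pi/q)=0$, and hence $\mathcal E_n\ge c(\theta_n/n)^\beta$. It remains to prove $\mathcal E_n\ge c/\theta_n$, which also settles the case $\theta_n=1$.

Consecutive values of $w_n*\mathbf e$ differ by $(e_{k+q}-e_k)/\theta_n$. With $A_n$ and $\sigma$ as in (7.9), it follows that

$$4n\theta_n^2\mathcal E_n^2\ge\sum_{k\in A_n}(e_{k+q}-e_k)^2. \tag{7.13}$$

Let $\epsilon=\sigma/24$. Let $e'_k$ be $e_k$ clipped at a constant level $\Delta$, chosen so that (7.9) holds and $|\mathbb Ee_k'|\le\epsilon$ for all $k$. Put $T_k=(e_k'-\mathbb Ee_k')\mathbb I_{A_n}(k)$. Almost surely, $\|T\|\ge(\sigma/4-\epsilon)\sqrt n$ for large $n$.

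Apply Lemma 2.2 to $T/(2\Delta)$ with $H=1$, $d=q$, $\rho=1/10$ and $y=2\log n$. Almost surely, $\sum T_kT_{k+q}\le\frac12\|T\|^2+o(n)$, and so

$$\sum_{k\in\mathbb Z}(T_{k+q}-T_k)^2\ge\|T\|^2-o(n).$$

The terms with $k$ or $k+q$ outside $A_n$ contribute $\mathcal O(q)=o(n)$. For the others, $|T_{k+q}-T_k|\le|e_{k+q}-e_k|+2\epsilon$. The right side of (7.13) is therefore at least $(\sigma/4-3\epsilon-o(1))^2n$. As $\sigma/4-3\epsilon=\sigma/8$, the lower bound follows.

The errors $\xi_k-\xi_{k-1}$ are NOD as in Section 7.9. For every $t$, the window consists of $\theta_n$ or $\theta_n+1$ consecutive indices. The noise telescopes to at most $2/\theta_n$ in absolute value, and for $\beta\le1$ the bias is $\mathcal O(\theta_n^{-1}+(\theta_n/n)^\beta)$. ∎
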